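# Sharp thresholds for selecting pathways and genes in hierarchical Cox regression

Claude

*Autonomous unpublished manuscript*

## Summary

Methods for grouped predictors aim to select both the important groups and the important variables inside them. We find the sample size that each task requires, including the constant. The setting is a Cox model with independent Gaussian predictors, independent censoring, a fixed number of large active groups, and rare, weak coefficients of hierarchical form. For disjoint groups, and apart from boundary cases, two thresholds on a group's effect size separate three regimes. Above both, almost all its active variables can be found. Between them, the group can be identified, but no method finds more than a vanishing fraction of its active variables. Below both, the group cannot be identified. The thresholds depend on the other groups through a single information number. They are attained, with unknown baseline hazard, by an exhaustive partial likelihood search followed by score tests. For disjoint groups, a fast algorithm that knows the total signal variance attains them in an explicit range. We also treat overlapping groups. For sparse linear regression with effects of equal magnitude, we obtain the detection boundary at every fixed signal-to-noise ratio.

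*Some key words:* Cox model; Detection boundary; Frailty; Group variable selection; Higher criticism; Overlapping groups; Phase transition.

## 1. Introduction

In the proportional hazards model (Cox, 1972), a subject with predictor vector $x\in R^p$ has hazard

$$h(t\mid x)=h_0(t)\exp(\beta'x),\tag{1}$$

with $h_0$ unknown. When the predictors are genes arranged in pathways, an investigator wants to know which pathways affect survival and which of their genes are responsible. Wang et al. (2009) addressed both questions through the factorization

$$\beta_j=\theta_j\sum_{k\in G_j}\gamma_k,\qquad \gamma_k\geqslant0,\tag{2}$$

where $G_j$ lists the pathways containing gene $j$. For fixed $p$ and disjoint pathways, they showed that penalizing both factors removes inactive pathways, and that adaptive weights also remove inactive genes.

A main reason for working with pathways is the belief that a pathway can be found from data too scarce to reveal its genes. Asymptotics with fixed $p$ cannot examine this belief, since eventually every gene is found. In this article we determine when it is correct, in a model that admits an exact answer.

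Related penalties were studied by Huang et al. (2009) and Zhou & Zhu (2010), and score tests for a pathway by Goeman et al. (2005). Cai et al. (2022) obtained optimal rates, up to constants, for estimating a vector that is sparse at both levels. Exact constants are known in Gaussian sequence models, for sparse detection (Ingster, 1997; Donoho & Jin, 2004), for detection among many candidate locations (Chan & Walther, 2015), and for group selection (Butucea et al., 2023).

Regression is harder, because effects that have not been found act as noise. For linear regression with $N$ nonzero coefficients and unknown error variance, Ingster et al. (2010) found the detection boundary when $N\log p=o(n)$. They showed that detection of highly sparse signals is impossible when $N\log p/n\to\infty$. A signal of fixed total size becomes detectable in the remaining range, $n\asymp N\log p$. In that range Reeves et al. (2019) proved that detection and recovery share one threshold, provided that $N\leqslant p^{1/2-\epsilon}$ and the signal-to-noise ratio is large. They left smaller ratios and larger $N$ open. Luneau et al. (2020) found a variational formula for the estimation error in generalized linear models with $N=p^{1-\alpha}$ and $\alpha<1/9$. None of these results determines when one group can be identified in the presence of others.

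We consider pathways of $d$ genes, a fraction $d^{-\alpha}$ of which are active in each of a fixed number of active pathways, and $n\asymp d^{1-\alpha}\log d$. Predictors are independent and Gaussian, and censoring is independent. For disjoint pathways the answer is governed by

$$r_k=\lim\frac{n\gamma_k^2F(v^*)}{2\log d}.$$

Here $v^*$ is the variance of the recoverable part of the risk score, and $F(v^*)$ is the Fisher information of a Cox model in which the rest of the risk score is a frailty. The genes of pathway $k$ can be recovered if $r_k>\alpha$, and not if $r_k<\alpha$. The pathway can be identified if $r_k>\rho$, and not if $r_k<\rho$, for an explicit $\rho<\alpha$.

To our knowledge, the pathway threshold is new even for linear regression. Its converse is the main difficulty. The usual second moment argument compares the data with pure noise, which fails as soon as another pathway is detectable. We remove one pathway and leave the others in place, in the spirit of the cavity method of statistical physics. The resulting likelihood ratio is intractable, but we show that its truncated second moment is controlled by the inner product of two posterior draws of the missing risk score.

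## 2. Rare and weak effects in grouped predictors

Let $X$ be the $n\times p$ design matrix, with columns $X_j$ and submatrices $X_C$, and let $\eta=X\beta$. The outcome of subject $i$ is $O_i=(Y_i,\delta_i)$, the observed time and the failure indicator. We write $\beta_C$ for $\beta$ with its entries outside $C$ set to zero. The letter $\xi$ denotes a standard normal variable or vector. Limits are taken as $d\to\infty$, with $s\geqslant 1$ and $\alpha\in(0,1)$ fixed, and $N=d^{1-\alpha}$.

*Condition* 1. The entries of $X$ are independent standard normal variables. Given $X$ and $\beta$, subjects follow (1) independently. Censoring times are independent of all else and have a fixed distribution on $[0,\tau]$ with an atom at $\tau$. The function $H_0(t)=\int_0^th_0$ is fixed, and $0<H_0(\tau)<\infty$.

*Condition* 2. There are $K$ known pathways of $d$ genes each, and (2) holds. The $\theta_j$ are independent of each other and of $X$. They equal $1$ and $-1$ with probability $d^{-\alpha}/2$ each, and zero otherwise. Exactly $s$ pathways are active, meaning that $\gamma_k>0$, and for these $N^{1/2}\gamma_k$ has a finite positive limit. The sizes of the cells of their Venn diagram, divided by $d$, converge.

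*Condition* 3. We have $n/(N\log d)\to\nu\in(0,\infty)$ and $\log(K+2)=d^{\kappa+o(1)}$, where $0\leqslant\kappa<1-\alpha$.

Call the cells with $|B_l|/d\to a_l>0$ the *blocks*, and let $B_0$ be the union of the remaining cells inside active pathways. The nonzero coefficients in $B_l$ have a common magnitude $\bar\gamma_l$, and $N\bar\gamma_l^2\to g_l>0$. For disjoint pathways, the blocks are the active pathways and $a_l=1$. The risk score has limiting variance $\sigma^2=\sum_la_lg_l$.

Suppose that one subject's risk score is the sum of a known part $U\sim N(0,v)$ and an independent, unobserved $N(0,w)$ part. Given $U=u$, the outcome has density

$$f_w(O\mid u)=E_\xi\exp\{\delta(u+w^{1/2}\xi)-H_0(Y)e^{u+w^{1/2}\xi}\}$$

with respect to a fixed finite measure. Define

$$\psi_w(O,u)=\frac{\partial}{\partial u}\log f_w(O\mid u),\quad I(v,w)=E\log\frac{f_w(O\mid U)}{f_{v+w}(O\mid0)},\quad F(v,w)=E\{\psi_w(O,U)^2\}.$$

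Thus $\psi_w$ is the conditional mean of the martingale residual, $I$ is a mutual information and $F$ is a Fisher information. Write $I(v)=I(v,\sigma^2-v)$ and $F(v)=F(v,\sigma^2-v)$.

For a set $D$ of blocks, put

$$v(D)=\sum_{l\in D}a_lg_l,\qquad c(D)=\frac\alpha\nu\sum_{l\in D}a_l,\qquad\Phi(D)=I\{v(D)\}-c(D).$$

Per subject, $\Phi(D)$ is the information carried by the active genes in $D$ less the entropy of their positions. It is the analogue of the variational formula of Luneau et al. (2020).

*Condition* 4. The function $\Phi$ has a unique maximizer $D^*$, which may be empty.

Put $v^*=v(D^*)$, $C^*=\bigcup_{l\in D^*}B_l$ and $r_l=\nu g_lF(v^*)/2$.

**Lemma 1.** *The function $F$ is positive, continuous and strictly increasing on $[0,\sigma^2]$, and $I'=F/2$. Condition 4 fails for at most finitely many $\nu$. When it holds, $r_l>\alpha$ for $l\in D^*$ and $r_l<\alpha$ for $l\notin D^*$.*

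Finally, define

$$\rho=\begin{cases}0,&\alpha\leqslant(1-\kappa)/2,\\ \alpha-(1-\kappa)/2,&(1-\kappa)/2<\alpha\leqslant3(1-\kappa)/4,\\ \{(1-\kappa)^{1/2}-(1-\kappa-\alpha)^{1/2}\}^2,&\alpha>3(1-\kappa)/4.\end{cases}$$

This is the sequence-model boundary of Ingster (1997) when $\kappa=0$, and of Chan & Walther (2015) in general. It satisfies $\rho<\alpha$.

## 3. Hierarchical selection by integrated partial likelihood

Let $R_i$ be the risk set at time $Y_i$. We normalize the partial likelihood and integrate it over a frailty that stands for the genes not yet found:

$$L(\eta)=\prod_{i:\delta_i=1}\frac{e^{\eta_i}}{|R_i|^{-1}\sum_{i'\in R_i}e^{\eta_{i'}}},\qquad W(b,w)=E_\xi L(Xb+w^{1/2}\xi).$$

**Lemma 2.** *If $Xb$ is independent of $O$, then $E\{W(b,w)\mid O\}=1$. Under Conditions 1–3, $n^{-1}\log L(X\beta)\to I(\sigma^2)$ in probability.*

Fix a small $\epsilon_0>0$ and let $\mathbb G=\{i/n:i=0,\ldots,n^2\}$. A *candidate* is a vector $b$ of the form (2) with all $\theta_j\in\{0,1,-1\}$ and at most $s$ nonzero $\gamma_k$. Each nonzero $\gamma_k$ must lie in $\mathbb G$ and satisfy $\epsilon_0\leqslant N^{1/2}\gamma_k\leqslant1/\epsilon_0$. Let $\hat b$ be obtained by maximizing

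$$\log W(b,w)-(1+\epsilon_0)\,\alpha\|b\|_0\log d\tag{3}$$

over candidates $b$ and $w\in\mathbb G$, with ties broken in a fixed order. The selected genes are the support of $\hat b$. Let $\hat b_C$ be the corresponding maximizer among candidates supported in $C$. It depends on the data only through $(O,X_C)$.

Weaker pathways are sought in the residuals. Let $\hat S$ be the Kaplan–Meier estimator, and for $\sigma'\geqslant0$ let $\hat H_{\sigma'}(t)$ solve

$$E_\xi\exp\{-\hat H_{\sigma'}(t)e^{\sigma'\xi}\}=\max\{\hat S(t),1/n\}.$$

Let $C$ be any union, possibly empty, of Venn cells inside at most $s$ pathways, and let $|x|,w\in\mathbb G$. Set $u=xX\hat b_C/\|\hat b_C\|$, with $u=0$ if $\hat b_C=0$. Compute $e_i=\psi_w(O_i,u_i)$ with $H_0$ replaced by $\hat H_{\sigma'}$, where $\sigma'^2=x^2+w$. The adjusted scores are

$$Z_j=X_j'e/\|e\|\qquad(j\notin C),\tag{4}$$

where $e$ is replaced by a fixed unit vector if it vanishes.

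Let $\mathcal A$ consist of all sets obtained from one pathway by deleting the genes of at most $s$ other pathways. For $A\in\mathcal A$ and $z=1,\ldots,n$, let $Q$ count the $j\in A\setminus C$ with $|Z_j|\geqslant z$. Put $\bar Q=|A\setminus C|\,\mathrm{pr}(|\xi|\geqslant z)$ and consider the test

$$Q>\bar Q+(2\lambda\bar Q)^{1/2}+\lambda.\tag{5}$$

Here $e^\lambda$ is $n$ times the number of choices of $(A,C,x,w,z)$, so that $\lambda=d^{\kappa+o(1)}$. This is a version of higher criticism (Donoho & Jin, 2004).

We *flag* $A$ if (5) holds for some $(C,x,w,z)$, or if $A$ contains at least $\epsilon_0N$ selected genes. We *select* a pathway if every set obtained from it by deleting at most $s$ other pathways is flagged. For disjoint pathways, this just means that the pathway itself is flagged. The procedure uses $s$ and $\alpha$, but not $\gamma$, $\sigma$, $H_0$ or the censoring distribution.

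## 4. A fast algorithm

Criterion (3) calls for an exhaustive search. For disjoint pathways and known $\sigma$, the following alternative passes back and forth between the two levels. It borrows the idea of successive decoding from Joseph & Barron (2014).

*Step* 0. Set $C=\emptyset$ and $b=0$.

*Step* 1. With $w=(\sigma^2-\|b\|^2)_+$, compute $e_i=\psi_w\{O_i,(Xb)_i\}$ using $\hat H_\sigma$, and form the scores (4).

*Step* 2. Call a score large if $Z_j^2>2(\alpha+\epsilon_0)\log d$. Add to $C$ each new pathway with at least $\epsilon_0N$ large scores, and set $b_j=Z_j/\|e\|$ for its genes with large scores. If a pathway was added, return to Step 1.

*Step* 3. Report $b$, the pathways in $C$, and every other pathway whose current scores satisfy (5) for some $z$, with $\lambda=\log(n^2K)$.

Each pass needs $O(np)$ arithmetic operations and $O(n)$ one-dimensional integrals and root searches.

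## 5. Asymptotic theory

### 5·1. General results for blocks

The next two theorems allow arbitrary overlap. Throughout, $\epsilon_0$ is fixed and sufficiently small, depending on the constants in the conditions and on $\zeta$ where it appears. All proofs are in the Appendix.

**Theorem 1.** *Assume Conditions 1–4 and fix $\zeta>0$.*

(a) *The support of $\hat b$ differs from that of $\beta_{C^*}$ in $o_p(N)$ genes.*

(b) *With probability tending to one, no set in $\mathcal A$ that is disjoint from the active pathways is flagged, and every set in $\mathcal A$ containing at least $\zeta d$ genes of a block with $r_l>\rho$ is flagged.*

Let $P$ be the law of $(X,O)$, averaged over $\theta$. Let $P_l$ be the law obtained when the columns in $B_l$ are replaced by independent standard normal columns after the outcomes have been generated.

**Theorem 2.** *Assume Conditions 1–4. The following statements hold even when $\gamma$, $H_0$ and the censoring distribution are known.*

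(a) *If $r_l<\alpha$, then any data-dependent list of $O(N)$ genes contains only $o_p(N)$ active genes of $B_l$, and $E\|E(\beta_{B_l}\mid X,O)\|^2\to0$.*

(b) *If $r_l<\rho$, then for some $\kappa'<\kappa$, uniformly over events $\mathcal F$,*

$$P(\mathcal F)\leqslant\{2\exp(d^{\kappa'})P_l(\mathcal F)\}^{1/2}+o(1).\tag{6}$$

*If also $\kappa=0$, the total variation distance between $P$ and $P_l$ tends to zero.*

### 5·2. The two thresholds for disjoint pathways

For an active pathway $k$, let $r_k=\lim n\gamma_k^2F(v^*)/(2\log d)$. For disjoint pathways this agrees with the definition for blocks.

**Theorem 3.** *Assume Conditions 1–4, with disjoint pathways and $K\to\infty$. With probability tending to one, the procedure of §3 selects no inactive pathway. For an active pathway $k$, the following hold.*

(a) *If $r_k>\alpha$, it is selected with probability tending to one, as are all but $o_p(N)$ of its active genes. Only $o_p(N)$ inactive genes are selected in total.*

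(b) *If $\rho<r_k<\alpha$, it is selected with probability tending to one, but every list of $O(N)$ genes misses all but $o_p(N)$ of its active genes.*

(c) *If $r_k<\rho$, and its position is drawn uniformly from those not occupied by the other active pathways, then every list of at most $K^{1/2}$ pathways misses it with probability tending to one.*

In case (b), Theorem 2(a) shows that no estimator of the pathway's coefficients has asymptotically smaller squared error than zero does. A pathway can therefore be identified with near certainty and yet be of no use in estimating the risk score.

The pathways interact through $v^*$. When $\nu$ passes a value at which $D^*$ grows, $F(v^*)$ jumps upwards and both thresholds on $\gamma_k$ fall for all remaining pathways. The ratio of the two thresholds stays at $(\rho/\alpha)^{1/2}$.

To describe the fast algorithm, put $D_0=\emptyset$ and

$$D_{i+1}=[\,l:\nu g_lF\{v(D_i)\}/2>\alpha\,].$$

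These sets increase to a limit $D^\circ$.

**Theorem 4.** *Assume Conditions 1–4, with disjoint pathways and known $\sigma$. Then $D^\circ\subseteq D^*$. With probability tending to one, the algorithm of §4 stops within $s+1$ passes, reports no inactive pathway, and reports every active pathway with $\nu g_lF\{v(D^\circ)\}/2>\rho$. The support of its output $b$ differs from the set of active genes in $D^\circ$ by $o_p(N)$ genes.*

The algorithm therefore attains both thresholds whenever $D^\circ=D^*$. This includes the whole range $D^*=\emptyset$, in which no positive fraction of the active genes can be recovered.

## 6. Pathway selection in the overlap case

Under (2), a gene shared by several active pathways has a larger effect than the other genes of those pathways. Theorems 1(a) and 2(a) already decide, block by block, which genes can be recovered. At the pathway level there is a further difficulty, since an inactive pathway may contain many active genes. The deletions in the selection rule deal with this.

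**Theorem 5.** *Assume Conditions 1–4, with arbitrary overlap, and fix $\zeta>0$.*

(a) *With probability tending to one, the procedure of §3 selects no inactive pathway. It also selects every active pathway that has $r_k>\rho$ and keeps at least $\zeta d$ genes after the deletion of any $s$ or fewer other pathways.*

(b) *Suppose that active pathway $k$ has $r_k<\rho$ and at least $\zeta d$ genes outside the union of the other active pathways. Suppose that $K'$ pathways have the same intersection with that union as pathway $k$, where $K'\to\infty$ and $\log K'=d^{\kappa+o(1)}$. If the effect $\gamma_k$ is assigned to one of these uniformly at random, then every list of at most $K'^{1/2}$ pathways misses it with probability tending to one.*

## 7. Two examples

### 7·1. One active pathway

**Corollary 1.** *Assume Conditions 1–3, with disjoint pathways, $s=1$ and $K\to\infty$. In the sense of Theorem 3, the critical values of $\nu$ for recovering the genes and for identifying the pathway are*

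$$\nu_{\rm gene}=\frac{\alpha}{I(\sigma^2)},\qquad\nu_{\rm path}=\min\left\{\frac{2\rho}{\sigma^2F(0)},\ \frac{\alpha}{I(\sigma^2)}\right\}.$$

The pathway can thus be found strictly before its genes if and only if $2\rho I(\sigma^2)<\alpha\sigma^2F(0)$.

### 7·2. Linear regression

**Corollary 2.** *Replace the survival outcome by $O_i=\eta_i+\xi_i$, with independent standard normal errors. Let $f_w(\cdot\mid u)$ be the $N(u,1+w)$ density, and take*

$$W(b,w)=\prod_i\frac{f_w\{O_i\mid(Xb)_i\}}{f_{w+\|b\|^2}(O_i\mid0)}.$$

*Then Theorems 1–5 hold with $F(v)=(1+\sigma^2-v)^{-1}$ and $I(v)=\frac12\log\{(1+\sigma^2)F(v)\}$.*

*In particular, let $K=s=1$, $p=d$ and $\alpha>1/2$. Consider testing $P$ against the law under which $X$ and $O$ are independent with the same marginals. The smallest sum of error probabilities tends to zero if $\nu>\nu_0$ and to one if $\nu<\nu_0$, where*

$$\nu_0=\min\left\{\frac{2\rho(1+\sigma^2)}{\sigma^2},\ \frac{2\alpha}{\log(1+\sigma^2)}\right\}.$$

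For small $\sigma$, the first term reproduces the boundary of Ingster et al. (2010). For large $\sigma$, the minimum is the threshold of Reeves et al. (2019). Corollary 2 joins the two for effects of equal magnitude. Our converses are proved with the signs and the number of nonzero coefficients revealed, so they also apply to the binary model of Reeves et al. (2019). In that model, Theorem 2(a) rules out partial recovery below their threshold for every fixed $\sigma>0$ and every $\alpha\in(0,1)$.

The constants in this article depend on the independent Gaussian design and on the three-point distribution of $\theta_j$. We do not treat the boundary case $r_l=\rho$, and we make no claim that the estimator of Wang et al. (2009) attains the thresholds. Nor do we prove that a gap between $D^\circ$ and $D^*$ is unavoidable for fast algorithms. Bandeira et al. (2022) give evidence for such a gap in linear regression.

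## Appendix

### Proofs

Let $S$ be the support of $\beta$, and put $S_l=S\cap B_l$ and $N_l=|S_l|$. In probability, $N_l/N\to a_l$ and $N_0/N\to0$. Whenever we condition on $\theta$ or on these counts, we may assume that these limits hold, so that $\|\beta\|^2\to\sigma^2$.

Write $v_l=a_lg_l$ and $c_l=\alpha a_l/\nu$. Extend $v(\cdot)$ and $c(\cdot)$ linearly to vectors $t$ with entries $t_l\in[0,1]$, and set $I(v)=I(\sigma^2)$ for $v>\sigma^2$.

An event holds *overwhelmingly* if it fails with probability at most $e^{-cn}$ for large $n$, where $c>0$ depends only on the constants of the model and the tolerance in question. Any $e^{o(n)}$ such events with a common $c$ hold together overwhelmingly. The numbers $3^{|S|}$ and $K^s$, and all fixed powers of $n$ and $d$, are $e^{o(n)}$.

We use two facts from Brascamp & Lieb (1976). Marginals of log-concave functions are log-concave. A density on the line equal to a standard normal density times a log-concave function has variance at most one.

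*Proof of Lemma* 1. Jensen's inequality gives

$$\delta u-H_0(\tau)e^{u+w/2}\leqslant\log f_w(O\mid u)\leqslant|u|+w/2.\tag{A1}$$

Given $(O,U=u)$, the risk score $\eta$ has the $N(u+\delta w,w)$ density reweighted by a nonincreasing function. Differentiation and Gaussian integration by parts therefore give

$$\begin{gathered}\psi_w=\delta-H_0(Y)E(e^\eta\mid O,U=u),\qquad|\psi_w|\leqslant1+H_0(\tau)e^{u+3w/2},\\ w\psi_w=E(\eta-u\mid O,U=u).\end{gathered}\tag{A2}$$

By dominated convergence, $I(v,w)$ and $F(v,w)$ are continuous. Also $F>0$, since $\psi_w<0$ for a subject censored at $\tau$. The function $f_w$ is log-concave in $u$. For $w>0$ it follows that

$$\partial\psi_w/\partial u=-w^{-1}+w^{-2}\mathrm{var}(\eta\mid O,U=u)\in[-w^{-1},0].$$

Since $\partial f_w/\partial w=\frac12\partial^2f_w/\partial u^2$, for each fixed outcome the derivative in $v$ of $E_U(f\log f)$, where $f=f_{\sigma^2-v}(O\mid U)$ and $U\sim N(0,v)$, is $\frac12E_U\{(\partial f/\partial u)^2/f\}$. Integrating over outcomes yields $I'=F/2$, which is de Bruijn's identity.

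For $v<v'$, couple $U'=U+(v'-v)^{1/2}\xi$. Differentiating $f_{\sigma^2-v}(O\mid u)=E_\xi f_{\sigma^2-v'}\{O\mid u+(v'-v)^{1/2}\xi\}$ shows that

$$\psi_{\sigma^2-v}(O,U)=E\{\psi_{\sigma^2-v'}(O,U')\mid O,U\}.$$

When $H_0(Y)>0$, the function $\psi_w$ is less than $\delta$ and tends to $\delta$ as $u\to-\infty$, so it is not constant. Strict Jensen's inequality gives $F(v)<F(v')$.

Let $D$ maximize $\Phi$. Compare $D$ with $D\setminus\{l\}$ or $D\cup\{l\}$ and use the strict convexity of $I$. This shows that $\nu g_lF\{v(D)\}/2$ exceeds $\alpha$ for $l\in D$ and is less than $\alpha$ otherwise. Every maximizer is therefore an upper level set of $g$. Two distinct upper level sets have different values of $\sum a_l$, so they tie for at most one $\nu$. □

Let $\Delta>0$ be the gap between the largest and second largest values of $\Phi$. Represent $t$ as the mean of the indicator of a random set of blocks. Convexity gives

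$$I\{v(t)\}-c(t)\leqslant\Phi(D^*)-\Delta\max_l|t_l-1(l\in D^*)|.\tag{A3}$$

For small $\epsilon_0$, the analogous inequality holds with $c$ replaced by $(1+\epsilon_0)c$ on both sides, with the same $D^*$ and a positive gap.

**Lemma A1.** *Let $(U_i,O_i)$ be $n$ independent pairs as in §2, with $(v,w)$ in a bounded set, and put $\Lambda=\prod_if_w(O_i\mid U_i)/f_{v+w}(O_i\mid0)$. Let $U$ be a function of a random element $\Xi$, with $O$ independent of $\Xi$ given $U$. Let $\bar W(\Xi,O)\geqslant0$ have mean at most one under the product of the marginal laws. For each $\epsilon>0$, overwhelmingly and uniformly in these choices,*

$$|n^{-1}\log\Lambda-I(v,w)|\leqslant\epsilon,\qquad n^{-1}\log\bar W\leqslant I(v,w)+\epsilon.$$

*Proof.* By (A1), each factor of $\Lambda$ has bounded mean, and its reciprocal has mean one. Its logarithm is thus uniformly subexponential, and Bernstein's inequality gives the first claim. The density of $(\Xi,O)$ relative to the product law is $\Lambda$. Hence $E(\bar W/\Lambda)\leqslant1$, and Markov's inequality gives the second claim. □

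*Proof of Lemma* 2. We use the rank interpretation of the partial likelihood (Kalbfleisch & Prentice, 1973). Fix $O$ and give the subjects independent exponential clocks with rates $e^{\eta_i}$. The risk sets are nested. By lack of memory, the unnormalized partial likelihood is the probability that each failing subject $i$ has the earliest clock in $R_i$. If the $\eta_i$ are independent and identically distributed given $O$, then so are the clocks, and this probability averages to $\prod|R_i|^{-1}$. This proves the first claim.

Let $\bar S$ be the marginal survival function when $\eta\sim N(0,\sigma^2)$, and let $\bar e(t)$ be the mean of $e^\eta$ among subjects at risk at $t$. Since $\mathrm{pr}(Y=\tau)>0$, the uniform law of large numbers gives

$$n^{-1}\log L(X\beta)\to E[\delta\{\eta-\log\bar e(Y)\}].$$

On the other hand, $f_{\sigma^2}(O\mid0)=\bar S(Y)\bar e(Y)^\delta$. Thus $I(\sigma^2)$ equals this limit plus $E\{-\log\bar S(Y)\}-E\{H_0(Y)e^\eta\}$. Both of these expectations equal $E(\delta)$, because each is the expectation of a compensator of the failure process. □

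*Proof of Theorem* 1(a). We split candidates according to their overlap with the truth, as in Scarlett & Cevher (2017). Condition on $\theta$. Classify the pairs $(b,w)$ by the pathway parameters of $b$, the restriction $b_S$, the number $j$ of nonzero entries outside $S$, and $w$. There are $e^{o(n)}$ classes. Each has at most $(2sd)^j/j!\leqslant d^{\alpha j}e^{2sN}$ members.

For a given class, let $T$ be the support of $b_S$, and put $t_l=|T\cap B_l|/N_l$. Let $\omega=(b'\beta)^2/\|b_S\|^2$, with $\omega=0$ if $b_S=0$. By the Cauchy–Schwarz inequality, $\omega\leqslant\|\beta_T\|^2=v(t)+o(1)$.

Apply Lemma A1 to the class average of $W$, with $\Xi=(Xb_S,X_{S^c})$. Take $U=E(\eta\mid Xb_S)$, whose entries have variance $\omega$. Lemma 2 supplies the mean condition. Since $|T|\alpha\log d=nc(t)+o(n)$, overwhelmingly every candidate has criterion (3), divided by $n$, at most

$$I(\omega)-(1+\epsilon_0)c(t)-\epsilon_0\alpha jn^{-1}\log d+\epsilon.\tag{A4}$$

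For a matching lower bound, put $U=X\beta_{C^*}$, $w=\|\beta\|^2-\|\beta_{C^*}\|^2$ and $\xi=(\eta-U)/w^{1/2}$. If $w=0$, take $\xi$ independent of all else. Round $\gamma$ and $w$ to the grid, obtaining a candidate $b^\circ$ with the support of $\beta_{C^*}$ and a value $w^\circ$. Given $(O,X_{C^*})$, the density of $\xi$ relative to the standard normal law is

$$\pi(\xi)=\prod_if_0(O_i\mid\eta_i)/f_w(O_i\mid U_i).$$

Therefore $W(b^\circ,w^\circ)$ is the conditional mean of $L\{Xb^\circ+(w^\circ)^{1/2}\xi\}/\pi(\xi)$. By Markov's inequality, it is overwhelmingly at least $e^{-\epsilon n}$ times this ratio.

The argument of $L$ differs from $\eta$ by $o_p(1)$ in the maximum norm, and $\log L$ is $2n$-Lipschitz in that norm. Lemma A1 gives $n^{-1}\log\pi(\xi)\to I(\sigma^2)-I(v^*)$. With Lemma 2, it follows that the maximum of (3), divided by $n$, is at least

$$I(v^*)-(1+\epsilon_0)c(D^*)-o_p(1).$$

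Compare this with (A4), using (A3) and the strict monotonicity of $I$. At the maximizer, $t_l\to1(l\in D^*)$, $j=o_p(N)$ and $\omega\to v^*$ in probability. This proves (a).

The same conclusions hold for $\hat b_{C^*}$, since $b^\circ$ is supported in $C^*$. Suppose that $D^*\neq\emptyset$. The bounds on candidate entries show that the part of $\hat b_{C^*}$ outside $S$ has relative norm $o_p(1)$. Also, $\omega/\|\beta_T\|^2\to1$ is the squared cosine of the angle between its part in $S$ and $\beta_T$. Hence

$$\min_\pm\big\|\pm(v^*)^{1/2}\hat b_{C^*}/\|\hat b_{C^*}\|-\beta_{C^*}\big\|=o_p(1).\tag{A5}$$

□

**Lemma A2.** *Let $C$ be a nonrandom union of blocks with $\|\beta_C\|^2\to v<\sigma^2$, and let $e$ be a function of $(\theta,O,X_C)$. The scores (4) can be written as $Z_j=\xi_j+\mu\beta_j$, where $\xi$ is standard normal and independent of $\theta$, and $\mu$ is a random scalar.*

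*Suppose further that $e_i=\psi_w\{O_i,(Xb)_i\}$, computed with $\hat H_{\sigma'}$, where $b$ is supported on $O_p(N)$ genes of $C$ and*

$$\|b-\beta_C\|+|w-(\sigma^2-v)|+|\sigma'-\sigma|=o_p(1).$$

*Then both $n^{-1/2}\mu$ and $n^{-1/2}\|e\|$ tend to $F(v)^{1/2}$ in probability.*

*Proof.* Put $\tilde\beta=\beta_{C^c}$ and $\tilde\eta=X\tilde\beta$. Given $(\theta,O,X_C,\tilde\eta)$, the components of the rows of $X_{C^c}$ orthogonal to $\tilde\beta$ remain standard normal. This gives the representation, with

$$\mu=(\tilde\eta'e/\|e\|-\tilde\beta'\xi)/\|\tilde\beta\|^2.$$

Let $e_i^\circ=\psi_{\sigma^2-v}\{O_i,(X\beta_C)_i\}$. By (A2) and the law of large numbers, $\|e^\circ\|^2/n\to F(v)$ and $\tilde\eta'e^\circ/n\to(\sigma^2-v)F(v)$. It remains to show that $\|e-e^\circ\|^2=o_p(n)$.

There are $e^{O(n)}$ submatrices of $X_C$ with $O(N)$ columns. By Gaussian concentration their largest operator norm is $O_p(n^{1/2})$, so $\|X(b-\beta_C)\|^2=o_p(n)$. Since $\psi_w$ is $w^{-1}$-Lipschitz in $u$, we may replace $Xb$ by $X\beta_C$. Uniform consistency of the Kaplan–Meier estimator gives $\sup_{t\leqslant\tau}|\hat H_{\sigma'}(t)-H_0(t)|=o_p(1)$. Continuity of $\psi_w$ in $w$ and $H_0(Y)$, with the envelope in (A2), completes the proof. □

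For the remaining arguments, put $q=1-\alpha-\kappa$ and

$$\varphi(r,q)=2r-(r^{1/2}-q^{1/2})_+^2+q.$$

For $r>0$, direct calculation shows that $\varphi(r,q)-\alpha$ has the sign of $r-\rho$.

*Proof of Theorem* 1(b). If $A$ is disjoint from the active pathways, its scores outside $C$ are independent standard normal variables. By Bernstein's inequality, (5) has probability at most $e^{-\lambda}$. A union bound and part (a) exclude false flags.

Now let $|A\cap B_l|\geqslant\zeta d$. Suppose first that $l\in D^*$. Since $\log|\mathcal A|=o(N)$, a Chernoff bound shows that, with probability tending to one, all such $A$ contain at least $\zeta N/2$ active genes of $B_l$. By part (a) they are flagged, provided that $\epsilon_0<\zeta/2$.

Suppose next that $l\notin D^*$, and choose $r\in(\rho,r_l)$. Take $C=C^*$, and let $x$ and $w$ be the grid values nearest to $\pm(v^*)^{1/2}$ and $\sigma^2-v^*$, with the sign given by (A5). If $D^*$ is empty, take $x=0$. By Lemma A2, $\mu\bar\gamma_l\geqslant(2r\log d)^{1/2}$ with probability tending to one.

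On that event, $Q$ is at least the sum over $j\in A\setminus C$ of the independent indicators

$$1(\beta_j=0,\ |\xi_j|\geqslant z)+1\{j\in S_l,\ \theta_j\xi_j+(2r\log d)^{1/2}\geqslant z\}.$$

Choose $q'\in(0,q)$ with $\varphi(r,q')>\alpha$. Put $y=\min(r,q')$ and $z=\lceil(r^{1/2}+y^{1/2})(2\log d)^{1/2}\rceil$. The mean of the sum lies between $(1-d^{-\alpha})\bar Q+\chi$ and $\bar Q+\chi$, where, uniformly in $A$,

$$\chi=d^{1-\alpha-y+o(1)},\qquad\bar Q=d^{1-(r^{1/2}+y^{1/2})^2+o(1)}.$$

Consequently $d^{-\alpha}\bar Q=o(\chi)$, and

$$\chi/\lambda=d^{q-y+o(1)},\qquad\chi^2/(\lambda\bar Q)=d^{\varphi(r,q')-\alpha+q-q'+o(1)}.$$

Both ratios diverge. So (5) holds unless the sum falls $\chi/4$ below its mean. That has probability at most $\exp[-\chi^2/\{32(\bar Q+\chi)\}]$, which is eventually less than $e^{-\lambda}$. A union bound over $A$ finishes the proof. □

We turn to the converse. Fix $l\notin D^*$ and write $B=B_l$. Generate each $\theta_j$ as a random sign times an indicator. Reveal all the signs, all the block counts, and $\beta$ on $C^*\cup B_0$. After changing the signs of columns, all coefficients are nonnegative, and the unrevealed supports are independent uniform subsets of known sizes. We argue conditionally on the revealed quantities. Theorem 2 follows by averaging over them and applying Jensen's inequality.

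Put $U=X\beta_{C^*\cup B_0}$, and let $\mathcal E=(O,X_{B^c})$ be the data outside $B$. For nonempty $T\subseteq B$, put $V_T=|T|^{-1/2}\sum_{j\in T}X_j$, and let $V=V_{S_l}$. Let $\Gamma(\cdot)$ be the conditional density of $V$ given $\mathcal E$, relative to the standard normal law on $R^n$. Since $\mathcal E$ depends on $X_B$ only through $V$,

$$dP/dP_l=E_{S_l}\Gamma(V_{S_l}).\tag{A6}$$

For $T\subseteq S_l$, write $t=|T|/N_l$. Let $\Gamma_T$ be obtained from $\Gamma(V_{S_l})$ by integrating the columns in $S_l\setminus T$ against their standard normal law. It is a function of $\mathcal E$, $V_T$ and $t$.

Finally, let $m_i=E(V_i\mid O_i,U_i)$ and $J=v_lF(v^*)$. By (A2), $E(m_i^2)=E(m_iV_i)\to J$. The variables $m_i$ are subgaussian, being conditional means of standard normal variables. Hence, for each $\epsilon>0$, overwhelmingly

$$\|V\|^2\leqslant2n,\qquad\big|\,\|m\|^2/n-J\big|\leqslant\epsilon,\qquad|m'V/n-J|\leqslant\epsilon.\tag{A7}$$

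Also $nJ/N_l=\{2r_l+o(1)\}\log d$.

**Lemma A3.** *For each $\epsilon>0$, the following hold overwhelmingly.*

(a) *For all $T\subseteq S_l$, $n^{-1}\log\Gamma_T\leqslant t(c_l-\Delta)+\epsilon$.*

(b) *If $\tilde V$ is a conditionally independent copy of $V$ given $\mathcal E$, then $V'\tilde V\leqslant(1+\epsilon)nJ$.*

*Proof.* Fix $S_l$, and let $\mathcal L$ be the set of blocks outside $D^*\cup\{l\}$. Writing $p$ for densities of the outcome vector, put

$$\Lambda_T=\frac{p(O\mid U,X_T)}{p(O)},\qquad\Lambda_T^+=\frac{p(O\mid X_{B^c},X_T)}{p(O)}.$$

Then $\Gamma_T=\Lambda_T^+/\Lambda_\emptyset^+$.

The ratio $\Lambda_T^+$ is an average of likelihood ratios over the possible supports in the blocks of $\mathcal L$. Condition on the true support, and classify the possible supports by their intersection $T'$ with it. Let $t'$ be the vector of fractions of the true support that $T'$ contains in these blocks. The class has prior mass at most $\exp\{-nc(t')+o(n)\}$.

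The average likelihood ratio over the class is a function of $O$ and $\Xi=(U,X_{T\cup T'},X_{S^c})$. It has mean one when these are independent. Apply Lemma A1 to each class and sum over classes. Convexity moves the maximum over $t'$ to a vertex. Overwhelmingly, for all $T$,

$$n^{-1}\log\Lambda_T^+\leqslant\max_{D\subseteq\mathcal L}\big[I\{v^*+tv_l+v(D)\}-c(D)\big]+\epsilon.\tag{A8}$$

By (A3), the maximum is at most $I(v^*)+t(c_l-\Delta)$.

Since $E(\Lambda_\emptyset/\Lambda_\emptyset^+)\leqslant1$, overwhelmingly $\Lambda_\emptyset^+\geqslant e^{-\epsilon n}\Lambda_\emptyset\geqslant\exp[n\{I(v^*)-2\epsilon\}]$. As $\epsilon$ is arbitrary, (a) follows.

For (b), observe that at $t=0$ the choice $D=\emptyset$ beats every other choice in (A8) by at least $\Delta$. By continuity it remains the maximizer for $t\leqslant t_1$, for some fixed $t_1\in(0,1)$. Fix $T\subseteq S_l$ of size $\lfloor t_1N_l\rfloor$. For every $\epsilon'>0$, (A8) and Lemma A1 give, overwhelmingly,

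$$(\Lambda_T^+/\Lambda_T)(\Lambda_\emptyset/\Lambda_\emptyset^+)\leqslant e^{\epsilon'n}.\tag{A9}$$

Let $P^\dagger$ keep the law of $(\mathcal E,\tilde V)$ but draw $V_T$ from its conditional law given $(O,U)$ alone. The left side of (A9) is the density of the true law of $(\mathcal E,\tilde V,V_T)$ relative to $P^\dagger$.

Under $P^\dagger$, given $(\mathcal E,\tilde V)$, the coordinates of $V_T$ are independent with means $t^{1/2}m_i$. Each has a standard normal density times a log-concave function, and so does each of its exponential tilts. Its cumulant generating function thus has second derivative at most one. Therefore

$$P^\dagger\{(V_T-t^{1/2}m)'\tilde V>\epsilon n,\ \|\tilde V\|^2\leqslant2n\}\leqslant e^{-\epsilon^2n/4}.$$

Take $\epsilon'=\epsilon^2/8$ in (A9), and note that $\tilde V$ also satisfies (A7). It follows that $(V_T-t^{1/2}m)'\tilde V\leqslant\epsilon n$ overwhelmingly under the true law.

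Under that law, $V_T=t^{1/2}V+(1-t)^{1/2}\xi$ with $\xi$ independent of $(\mathcal E,V,\tilde V)$. So $|\xi'\tilde V|\leqslant\epsilon n$ overwhelmingly. Combining these bounds gives

$$V'\tilde V\leqslant m'\tilde V+2\epsilon nt^{-1/2}\leqslant n(J+\epsilon+2\epsilon t^{-1/2}).$$

Since $t_1$ does not depend on $\epsilon$, this proves (b). □

*Proof of Theorem* 2(a). Draw $\tilde S$ from the posterior distribution of $S_l$. By (A6), the posterior probability that $\tilde S\cap S_l=T$ is a ratio with denominator $dP/dP_l$. This denominator is overwhelmingly at least $e^{-\epsilon n}$. Given $(S_l,\mathcal E,X_{S_l})$, the numerator has expectation at most

$$(N_l/|B|)^{|T|}\Gamma_T=\exp\{-ntc_l+o(n)\}\Gamma_T.$$

For any fixed $t_0>0$, sum over $T$ with $t\geqslant t_0$. Lemma A3(a) and Markov's inequality, with $\epsilon$ small relative to $\Delta t_0$, show that the total posterior probability tends to zero. Thus $E|\tilde S\cap S_l|=o(N)$.

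If $\pi_j$ are the posterior inclusion probabilities, this says that $E\sum_{j\in B}\pi_j^2=o(N)$. That proves the claim about the posterior mean. By the Cauchy–Schwarz inequality, a list of $O(N)$ genes contains on average at most $\{O(N)\,E\sum_{j\in B}\pi_j^2\}^{1/2}=o(N)$ members of $S_l$. □

*Proof of Theorem* 2(b). We use a truncated second moment. The truncation for small overlaps plays the role of that of Ingster (1997), and the one for large overlaps plays the role of the conditioning of Reeves et al. (2019).

Write $r=r_l$. Choose $q'>q$ with $\varphi(r,q')<\alpha$, and then a small $\epsilon>0$. By Lemma A3(b), there are $c>0$ and an event $\mathcal G$, determined by $\mathcal E$ and of probability tending to one, on which

$$\mathrm{pr}\{V'\tilde V>(1+\epsilon)nJ\mid\mathcal E\}\leqslant e^{-cn}.\tag{A10}$$

Choose $t_0>0$ small relative to $\epsilon$, $\epsilon J$ and $c$. Put $\bar m=m/\|m\|$ and $j_0=N_ld^{-q'}$. For a possible support $S_l$, let $\mathcal H(S_l)$ be the event that the following three statements hold:

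(i) $\|V_{S_l}\|^2\leqslant2n$ and $\bar m'V_{S_l}\geqslant(1-\epsilon)(nJ)^{1/2}$;

(ii) $\sum_{i\in T}\bar m'X_i\leqslant|T|(r^{1/2}+q'^{1/2}+2\epsilon)(2\log d)^{1/2}$ for all $T\subseteq S_l$ with $|T|\geqslant j_0$;

(iii) $\Gamma_T\leqslant\exp\{nt(c_l-\Delta/2)\}$ for all $T\subseteq S_l$ with $t\geqslant t_0$.

At the true support, (i) and (iii) hold with probability tending to one, by (A7) and Lemma A3(a). For (ii), given $(S_l,\mathcal E,V)$ we can write

$$\bar m'X_i=\xi_i-\bar\xi+N_l^{-1/2}\bar m'V\qquad(i\in S_l),$$

where $\bar\xi$ is the average of the $\xi_i$. The last two terms sum to $\{1+o_p(1)\}(2r\log d)^{1/2}$. There are at most $(ed^{q'})^j$ subsets of size $j\geqslant j_0$. For each, the sum of the $\xi_i$ exceeds $j(q'^{1/2}+\epsilon)(2\log d)^{1/2}$ with probability at most $d^{-j(q'^{1/2}+\epsilon)^2}$. A union bound gives (ii).

Hence $\tilde\Lambda=1_{\mathcal G}E_{S_l}\{\Gamma(V_{S_l})1_{\mathcal H(S_l)}\}$ satisfies $\tilde\Lambda\leqslant dP/dP_l$ and $E_l\tilde\Lambda\to1$, where $E_l$ denotes expectation under $P_l$.

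Write $E_l\tilde\Lambda^2=\sum_jp_jM_j$. Here $p_j$ is the probability that two independent uniform supports $S_l$ and $\tilde S$ meet in a set $T$ of size $j=tN_l$, and

$$M_j=E_l\{1_{\mathcal G}\Gamma(V_{S_l})\Gamma(V_{\tilde S})1_{\mathcal H(S_l)}1_{\mathcal H(\tilde S)}\},\qquad p_j\leqslant\binom{N_l}{j}\Big(\frac{N_l}{|B|}\Big)^j.$$

By independence, $M_0\leqslant1$.

*Large overlaps.* For $t\geqslant t_0$, keep only restriction (iii) for $T$, and integrate out the columns outside $T$. Since $E_l\Gamma_T=1$, we get $M_j\leqslant\exp\{nt(c_l-\Delta/2)\}$. As $p_j\leqslant\exp\{-ntc_l+o(n)\}$, these terms sum to $o(1)$.

*Small overlaps.* Let $0<t<t_0$. Under $P_l$, the pair $(V_{S_l},V_{\tilde S})$ is independent of $\mathcal E$ and Gaussian, with correlation $t$ in each coordinate. Its density at $(x,\tilde x)$, relative to an independent pair, is

$$(1-t^2)^{-n/2}\exp\left\{\frac{2tx'\tilde x-t^2(\|x\|^2+\|\tilde x\|^2)}{2(1-t^2)}\right\}\leqslant\exp\left(nt^2+\frac{tx'\tilde x}{1-t^2}\right).$$

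The two factors $\Gamma$ turn an independent standard normal pair into the posterior pair $(V,\tilde V)$. Thus

$$M_j\leqslant E\left[1_{\mathcal G}\,1\{V,\tilde V\text{ satisfy (i)}\}\exp\left(nt^2+\frac{tV'\tilde V}{1-t^2}\right)\Pi_j\right].\tag{A11}$$

Here $\Pi_j=1$ for $j<j_0$. For $j\geqslant j_0$, $\Pi_j$ is the $P_l$-probability of the inequality in (ii) for $T$, given $\mathcal E$, $V_{S_l}=V$ and $V_{\tilde S}=\tilde V$.

By (i) and (A10), pairs with $V'\tilde V>(1+\epsilon)nJ$ contribute at most $e^{4nt_0-cn}\leqslant e^{-cn/2}$ to (A11). For all other pairs, the exponential is at most

$$\exp\{(1+2\epsilon)ntJ\}\leqslant d^{2r(1+3\epsilon)j}.$$

Under the conditioning that defines $\Pi_j$, the vector $V_T$ is normal with mean $t^{1/2}(V+\tilde V)/(1+t)$ and covariance $(1-t)/(1+t)$ times the identity. By (i), the sum in (ii) then has mean at least $2j(1-3\epsilon)(2r\log d)^{1/2}$ and variance at most $j$. So, for $j\geqslant j_0$,

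$$\Pi_j\leqslant d^{-j\{(r^{1/2}-q'^{1/2})_+^2-O(\epsilon)\}},\qquad p_j\leqslant d^{j\{q'-\alpha+o(1)\}}.$$

It follows that $p_jM_j\leqslant d^{j\{\varphi(r,q')-\alpha+O(\epsilon)\}}+p_je^{-cn/2}$. For small $\epsilon$, these terms sum to $o(1)$.

The terms with $j<j_0$ contribute at most $d^{3rj_0}+o(1)$, where $j_0=O(d^{\kappa-(q'-q)})$. Therefore $E_l\tilde\Lambda^2\leqslant2\exp(d^{\kappa'})$ for some $\kappa'<\kappa$. Since $P(\mathcal F)\leqslant E_l(\tilde\Lambda1_{\mathcal F})+o(1)$, the Cauchy–Schwarz inequality gives (6).

If $\kappa=0$, then $j_0\to0$ and $E_l\tilde\Lambda^2\leqslant1+o(1)$. Hence $E_l|\tilde\Lambda-1|\to0$, and so $E_l|dP/dP_l-1|\to0$. □

*Proof of Theorems* 3 *and* 5. Deleting the $s$ active pathways from an inactive one leaves a set that is not flagged, by Theorem 1(b). Now consider an active pathway as in Theorem 5(a). It contains at most $2^{s-1}$ blocks, each with $r_l\geqslant r_k>\rho$, and $|B_0|=o(d)$. Every set obtained from it by deletion therefore contains at least $2^{-s}\zeta d$ genes of one such block, and is flagged. This proves Theorem 5(a).

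In Theorem 5(b), the genes of pathway $k$ outside the other active pathways form a block with $r_l=r_k$. The law $P_l$ is the same for all $K'$ assignments, and the assignments differ only by a relabelling of genes. Apply (6) to the event that the assigned pathway is listed, and average over assignments. The success probability is at most

$$\{2\exp(d^{\kappa'})K'^{-1/2}\}^{1/2}+o(1),$$

which tends to zero.

For disjoint pathways the same argument applies with $K'=K-s+1$. Theorem 3 then follows on adding Theorems 1(a) and 2(a). □

*Proof of Theorem* 4. If $D_i\subseteq D^*$, then $F\{v(D_i)\}\leqslant F(v^*)$, and Lemma 1 gives $D_{i+1}\subseteq D^*$. Hence $D^\circ\subseteq D^*$.

Take $\epsilon_0<1/2$ so small that none of the finitely many numbers $\nu g_lF\{v(D_i)\}/2$ lies in $(\alpha,\alpha+\epsilon_0]$. Consider the idealized run in which the accepted sets are forced to be $D_0,D_1,\ldots$. In this run $C$ is nonrandom and $b$ is a function of $(O,X_C)$. We show by induction that $\|b-\beta_C\|=o_p(1)$, that the supports of $b$ and $\beta_C$ differ by $o_p(N)$ genes, and that the actual run agrees with the idealized one with probability tending to one.

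Given $\theta$, inactive genes outside $C$ have independent standard normal scores. Since $\log K=o(N)$, a Chernoff bound shows that they contribute $o_p(N)$ large scores, uniformly over pathways.

If an active pathway remains outside $C$, Lemma A2 applies. The fraction of its active genes with large scores tends to one if the pathway belongs to $D_{i+1}$, and to zero otherwise. The correct pathways are therefore accepted.

In a newly accepted pathway, the detected active genes have total squared error $O_p(N/n)+o_p(1)$, because $\mu/\|e\|\to1$. The missed genes contribute $o_p(1)$. The false genes contribute $o_p(N)\,O_p(n^{-1}\log d)=o_p(1)$. This completes the induction. The proof of Theorem 1(b), applied to the last scores, gives the claims about Step 3. □

*Proof of Corollary* 1. The set $D^*$ contains the active pathway if $\nu>\alpha/I(\sigma^2)$. It is empty if $\nu<\alpha/I(\sigma^2)$, and then $r_k=\nu\sigma^2F(0)/2$. Apply Theorem 3. □

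*Proof of Corollary* 2. The survival model entered the proofs only through Lemmas 1, 2, A1 and A2, the last identity in (A2), the log-concavity of $f_w$, and the lower bound on $W(b^\circ,w^\circ)$.

In the linear model, $f_w$ is log-concave and $\psi_w=(O-u)/(1+w)$. This gives the stated $I$ and $F$, Lemma 1, the identity in (A2), and Lemma A2 with no baseline to estimate. The logarithm of each factor in Lemma A1 is a quadratic polynomial in two standard normal variables with bounded coefficients, so it is uniformly subexponential. The new $W$ has conditional mean one under independence, and $n^{-1}\log W(b^\circ,w^\circ)\to I(v^*)$ by the law of large numbers. Theorems 1–5 follow.

For $K=s=1$, the null law is $P_1$, and Theorem 2(b) gives the claim for $\nu<\nu_0$. For $\nu>\nu_0$, reject when the pathway is flagged. If Condition 4 fails, first discard a small fraction of the subjects. The power tends to one by Theorem 1(b).

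Under $P_1$, the tests (5) have total size at most $1/n$. Counting candidates as before and applying Markov's inequality gives $\log W(b,w)\leqslant\alpha\|b\|_0\log d+o_p(n)$, uniformly. Since $W(0,0)=1$, the maximizer of (3) has $o_p(N)$ nonzero entries. The size therefore tends to zero. □
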